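\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Tangent Kernels and Training of Recurrent and Equilibrium Networks with Square-Root Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network with $m$ neurons has $m^2$ recurrent weights, and experiments indicate that the amount of data it can be trained to fit grows in proportion to this number. However, existing guarantees for fitting $N$ arbitrary labels by gradient descent need at least $N$ neurons, both for recurrent networks and for deep equilibrium models. We close this gap, up to logarithmic factors, for random or randomly perturbed inputs. We prove that the Neural Tangent Kernel (NTK) of the recurrent weights of a ReLU network has smallest eigenvalue $\tilde\Theta(m)$ as soon as $m=\tilde\Omega(\sqrt N)$; for $m<\sqrt N$ it is singular. The result holds for every weight variance below the critical one, the input dimension may be logarithmic in $N$, and all the labels may lie along a single sequence. As applications, we obtain exact memorization and, with a large readout scale, linear convergence of gradient descent at width $\tilde O(\sqrt N)$.
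\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) and deep equilibrium models (DEQs) \cite{bai} apply one weight matrix many times. Convergence proofs for these models typically start from a lower bound on the smallest eigenvalue of the Neural Tangent Kernel (NTK) \cite{jacot}, the Gram matrix of the gradients of the outputs. For ReLU RNNs, gradient descent is known to fit $N$ labels when the width $m$ is a large polynomial in the number and the length of the sequences \cite{als}. For ReLU equilibrium models, the requirement is quadratic in $N$ in \cite{gao1,ling} and linear in \cite{gao2}.

These networks have at least $N^2$ recurrent weights. In contrast, the measured capacity of trained RNNs is proportional to their number of parameters \cite{collins}. The gap matters because a linear readout on top of an untrained network already has $m$ degrees of freedom, which is the classical limit of reservoir computing \cite{dambre}. Only when $m\ll N$ must the recurrent weights store the data. For feedforward networks with smooth activations and high-dimensional inputs, width $\tilde O(\sqrt N)$ is known to suffice \cite{bam}. To our knowledge, no sub-linear bound is available for the nonlinear weight-tied models above, which leaves the following question:

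\begin{center}
\emph{Can the recurrent weights of a network with about $\sqrt N$ neurons\\ be trained to fit $N$ arbitrary labels?}
\end{center}

\paragraph{Main contributions.} We give a positive answer for both RNNs and DEQs. We consider \emph{(i)} the ReLU activation, \emph{(ii)} Gaussian recurrent weights of variance $\sigma^2/m$, for any fixed $0<\sigma^2<2$, and \emph{(iii)} independent inputs that are unlikely to fall near any given line. The last condition allows an arbitrary signal with a random perturbation, in dimension as low as $O(\log N)$. Theorem \ref{thm:main} shows that the NTK of the recurrent weights has smallest eigenvalue $\tilde\Theta(m)$ when $m=\tilde\Omega(\sqrt N)$. Both the eigenvalue and the width are optimal up to logarithmic factors. In particular, the theorem covers a single sequence of length $m^2/\mathrm{polylog}(m)$ with a label at every step after the first.

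Two consequences follow: exact interpolation of arbitrary real labels (Corollary \ref{cor:mem}), and linear convergence of gradient descent on the recurrent weights (Theorem \ref{thm:gd}). The latter uses a symmetric initialization with a large readout, so it is a result about lazy training.

\paragraph{Proof ideas.} With tied weights there is no fresh layer whose neurons are independent given the features. What remains tractable is the behavior of the network on \emph{two short input strings}. We show that this is enough. To each example we attach a rank-one \emph{probe}, built from rapidly oscillating functions of the pre-activations. The probe correlates with the gradient of its own example, because it detects the kink of the ReLU. Its inner product with the gradient of an independent example splits into forward and backward factors. Each has relative size $\tilde O(m^{-1/2})$, so the product has size $\tilde O(1/m)$.

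Diagonal dominance would now handle $N\ll m$ examples. To reach $N\ll m^2$, we project away all the directions in which gradients or probes have a large second moment. The pairwise bounds imply that this barely changes the probes, and after the projection the randomness of the inputs produces square-root cancellation. Finally, a stability argument reduces runs of any length to strings of length $O(\log m)$.

Section \ref{sec:pre} introduces the models. Section \ref{sec:main} states the NTK bound and outlines its proof, and Section \ref{sec:app} gives the applications. Sections \ref{sec:rel} and \ref{sec:con} discuss related work and limitations. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\paragraph{Network setup.} Let $W\in\R^{m\times m}$, $U\in\R^{m\times d}$, $a\in\R^m$ and $\phi(z)=\max(z,0)$. The \emph{run} of the network on a string of tokens $X=(x_1,\dots,x_t)$ is
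\begin{equation}\label{eq:run}
h_0=0,\qquad y_s=Wh_{s-1}+Ux_s,\qquad h_s=\phi(y_s),
\end{equation}
and its output is $a^\top h_t$. We study two models, each with $N$ outputs $f_1,\dots,f_N$.
\begin{itemize}
\item \emph{Recurrent model.} The data consist of one or more strings of arbitrary lengths, each at least $2$. Every prefix of length at least $2$ is an example, and $f_i$ is the output on the $i$-th such prefix. (The output at time $1$ does not depend on $W$.)
\item \emph{Equilibrium model.} The $i$-th example is a single token $x_i$. Its run is the run on $(x_i,x_i,\dots)$, and $f_i=\lim_{t\to\infty}a^\top h_t$. If $\|W\|<1$, the states converge to the unique solution of $h=\phi(Wh+Ux_i)$. Otherwise, the existence of the limit is part of what we prove.
\end{itemize}
The NTK of the recurrent weights is the $N\times N$ matrix
\begin{equation}\label{eq:K}
K_{ij}=\ip{\nabla_Wf_i}{\nabla_Wf_j}.
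\end{equation}
Including $U$ and $a$ only adds positive semi-definite terms, so our lower bound also holds for the full NTK.

\paragraph{Weight and data distribution.} The weights and the data are independent, and they satisfy the conditions below.

\begin{assumption}[Initialization]\label{a:init}
All weights are independent, with $W_{jl}\sim\mathcal N(0,\sigma^2/m)$, $U_{jl}\sim\mathcal N(0,1)$ and $a_j\sim\mathcal N(0,1/m)$, where $0<\sigma^2<2$ is fixed.
\end{assumption}

At infinite width, the variance of the pre-activations evolves as $v\mapsto\sigma^2v/2+\|x_s\|^2$. Thus, $\sigma^2<2$ is the whole range in which it stays bounded on long sequences. We do not need $\|W\|<1$, which corresponds to $\sigma^2<1/4$.

\begin{assumption}[Inputs]\label{a:data}
The tokens in the data are independent, not necessarily identically distributed, and have norm at most $1$. For some $\delta\in(0,1]$, each token $x$ satisfies
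\[
\PP\big(\dist(x,\R v)<\delta\big)\le m^{-5}\qquad\text{for every }v\in\R^d .
\]
\end{assumption}

For example, let $x_s=\bar x_s+\rho e_s$, where $\bar x_s$ is any deterministic signal with $\|\bar x_s\|\le1-\rho$ and the $e_s$ are independent and uniform on the unit sphere. The part of the sphere within distance $\varepsilon$ of an affine line is covered by $O(1/\varepsilon)$ caps of radius $O(\varepsilon)$. Hence, for $d\ge3$, the probability above is at most $(C\delta/\rho)^{d-2}$. The assumption therefore holds with $\delta=c\rho$ whenever $d\ge C\log m$.

\begin{assumption}[Over-parameterization]\label{a:width}
We have $m\ge2$ and, for a sufficiently large constant $C_*$ depending only on $\sigma$,
\begin{equation}\label{eq:width}
m\ \ge\ C_*\,\delta^{-6}\sqrt N\,\log^{12}m .
\end{equation}
\end{assumption}

For constant $\delta$, this asks for $N\,\mathrm{polylog}(N)$ recurrent weights. For uniform tokens in a large \emph{fixed} dimension $d$, we may take $\delta=cm^{-5/(d-2)}$, and a width of $N^{1/2+O(1/d)}$ suffices.

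\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Scalar functions act entrywise. Constants $c,C>0$ depend only on $\sigma$ and may change between occurrences. Tildes in asymptotic notation hide logarithmic factors, with $\delta$ constant. We fix $\kappa$ with $\sigma/\sqrt2<\kappa<\min(1,\sigma)$ and set
\[
L=\log m,\qquad \mu=\frac{L}{\sqrt m},\qquad \omega=\frac{\sqrt L}{\delta},\qquad k=\Big\lceil\frac{12L}{\log(1/\kappa)}\Big\rceil .
\]
Thus $\kappa^k\le m^{-12}$. By \eqref{eq:width}, $m$ is large, $Nk\le m^2$, $\omega\le\sqrt m$, and $\mu\omega^3$ is smaller than any constant we need. A token $x$ is \emph{apart from} $x'$ if $\dist(x,\R x')\ge\delta$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $m^{-A}$, where $A$ can be made any fixed number by adjusting the constants.

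\section{NTK Bounds with Square-Root Width}\label{sec:main}

\begin{theorem}[Smallest NTK eigenvalue with tied weights]\label{thm:main}
Consider the recurrent model or the equilibrium model under Assumptions \ref{a:init}--\ref{a:width}. With probability at least $1-C/m$ over the weights and the data, all the outputs are well defined and differentiable near $W$, and
\begin{equation}\label{eq:main}
\frac{c\,\delta^6\,m}{\log^3m}\ \le\ \lambda_{\min}(K)\ \le\ C\,m\log m .
\end{equation}
\end{theorem}

The rank of $K$ is at most $m^2$, so no positive lower bound is possible for $m<\sqrt N$. Neither \eqref{eq:width} nor \eqref{eq:main} depends on how the labels are divided among sequences. When $d=O(\log m)$, the parameters $U$ and $a$ have only $O(m\log m)$ entries, and the recurrent weights account for almost all of the capacity.

\subsection{Roadmap of the proof of Theorem \ref{thm:main}}

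For a run, define the gates, the state-to-state Jacobians and the backpropagated vectors by
\[
D_s=\diag(\one\{y_s>0\}),\qquad \Pi_{s,t}=(D_tW)\cdots(D_{s+1}W),\qquad b_{s,t}=D_s\Pi_{s,t}^\top a,
\]
with $\Pi_{t,t}=I$. For a string $X$ of length $t$, let
\begin{equation}\label{eq:G}
G(X)=\sum_{s=1}^tb_{s,t}h_{s-1}^\top .
\end{equation}
If no pre-activation vanishes, this is the gradient of the output with respect to $W$. The proof has three parts.

\paragraph{Part 1: From pairs of examples to the spectrum.} The first part does not refer to any architecture. It bounds the Gram matrix of random vectors $g_i$ from below, given suitable test vectors $\psi_i$. It is proved in Appendix \ref{app:spec}.

\begin{proposition}[Pairwise bounds suffice]\label{p:spec}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $(g_i,\psi_i)_{i\le N}$ be random pairs of vectors in the unit ball of $\R^n$, with $N\le n$, and let $r\ge C_0\log(2n)$ be an integer. Suppose that the subfamilies indexed by $I$ and $J$ are independent whenever $|i-j|\ge r$ for all $i\in I$, $j\in J$. Put $\Sigma=\sum_i\E[g_ig_i^\top+\psi_i\psi_i^\top]$. For $\lambda\in(0,1]$, let $\mathcal E$ be the event that, for all $i$ and all $j\ne i$,
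\begin{equation}\label{eq:cond}
\ip{\psi_i}{g_i}\ge\lambda,\qquad |\ip{\psi_i}{g_j}|+|\ip{\psi_i}{\psi_j}|\le\frac{c_0\lambda}{r^3},\qquad \psi_i^\top\Sigma\psi_i\le\Big(\frac{c_0\lambda}{r^3}\Big)^4 .
\end{equation}
Then, outside an event of probability at most $1/n$, the event $\mathcal E$ implies $[\ip{g_i}{g_j}]_{i,j}\succeq(\lambda^2/8)I$.
\end{proposition}

The quantity $\psi_i^\top\Sigma\psi_i$ is a sum of $2N$ mean \emph{squared} inner products with independent examples. Inner products of size $1/m$ therefore allow $N$ to be almost $m^2$.

\paragraph{Part 2: Constructing the probes.} For a string $X$ of length $t\ge2$, define
\begin{equation}\label{eq:probe}
\Psi(X)=pq^\top,\qquad p=a\circ\sin(\omega y_t),\qquad q=-\frac{\cos(\omega y_{t-1})}{\sqrt m}.
\end{equation}
The sine detects the jump of $\phi'$ at zero, and the cosine detects the kink of $\phi$. Both average out against the activity produced by another token. We measure the interaction of two strings by
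\[
\Gamma(X,X')=\frac{|\ip{\Psi(X)}{G(X')}|}{\sqrt m}+|\ip{\Psi(X)}{\Psi(X')}| .
\]
The next result is proved in Appendix \ref{app:probe}, using the Gaussian description of short runs in Appendix \ref{app:short}.

\begin{proposition}[Probes]\label{p:probe}
Let $X,X'$ be deterministic strings with lengths in $[2,2k]$ and token norms in $[\delta,1]$. The following hold w.o.p.\ over the weights.
\begin{enumerate}
\item[(i)] $\|\Psi(X)\|_F\le2$, $\ \|G(X)\|_F\le C\sqrt{mL}$, and $\ip{\Psi(X)}{G(X)}\ge c\sqrt m\,\omega^{-3}$.
\item[(ii)] If the last token of $X$ is apart from the last token of $X'$, then $\Gamma(X,X')\le C\mu$.
\item[(iii)] If, in addition, the second-to-last token of $X$ is apart from every token of $X'$, then $\Gamma(X,X')\le C\mu^2$.
\end{enumerate}
\end{proposition}

\paragraph{Part 3: Forgetting the past.} The \emph{window} $X_i$ of example $i$ consists of its last $2k$ tokens, or all its tokens if there are fewer. In the equilibrium model, it is $x_i$ repeated $2k$ times. In Appendix \ref{app:forget} we show that windows determine the gradients up to a negligible error. This needs an argument because the gates are discontinuous and $W$ need not be a contraction.

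\begin{proposition}[Forgetting]\label{p:forget}
With probability at least $1-C/m$, we have $\|W\|\le C$, $\|a\|\le2$ and, at every time $t$ of the run of every example,
\begin{equation}\label{eq:stable}
\|h_t\|\le C\sqrt m,\qquad \min_j|y_{t,j}|\ge\tfrac12m^{-5},\qquad \sum_{s=1}^t\|\Pi_{s,t}\|\le C\sqrt m .
\end{equation}
On the same event, the gates of the equilibrium model are constant from time $2k$ on. Moreover, in both models, each $f_i$ is well defined and differentiable near $W$, and $\|\nabla_Wf_i-G(X_i)\|_F\le m^{-6}$.
\end{proposition}

For fixed weights, examples at least $2k$ steps apart have independent windows. Theorem \ref{thm:main} follows by applying Proposition \ref{p:spec} to rescaled versions of $G(X_i)$ and $\Psi(X_i)$; see Appendix \ref{app:main}.

\section{Two Applications: Interpolation and Gradient Descent}\label{sec:app}

\paragraph{Memorization capacity.} If only the readout is adjusted, the attainable label vectors form a subspace of dimension at most $m$. Adjusting the recurrent weights nearly squares this number.

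\begin{corollary}[Memorization]\label{cor:mem}
Consider either model under Assumptions \ref{a:data} and \ref{a:width}. With probability at least $1-C/m$ over the data, every $Y\in\R^N$ is exactly the output vector of some network of width $2m$.
\end{corollary}

The outputs of an RNN, or of a DEQ with $\|W\|<1$, are locally Lipschitz functions of the parameters. They can cover $\R^N$ only if there are at least $N$ parameters. Hence, for these models and $d\le\sqrt N$, a width of $\Omega(\sqrt N)$ is necessary.

\paragraph{Gradient descent training.} As in \cite{chizat,bam}, we duplicate the neurons to make the initial output zero, and we enlarge the readout. Draw $(W,U,a)$ as in Assumption \ref{a:init}, and define a network of width $2m$ by
\begin{equation}\label{eq:dup}
\bar W_0=\begin{pmatrix}W&0\\0&W\end{pmatrix},\qquad \bar U=\begin{pmatrix}U\\U\end{pmatrix},\qquad \bar a=\gamma\begin{pmatrix}a\\-a\end{pmatrix}.
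\end{equation}
We train all the entries of the recurrent matrix $\bar W$ and keep $\bar U,\bar a$ fixed. Let $\bar f(\bar W)\in\R^N$ be the output vector and $\mathcal L(\bar W)=\frac12\|\bar f(\bar W)-Y\|^2$.

\begin{theorem}[Training the recurrent weights]\label{thm:gd}
Consider either model under Assumptions \ref{a:init}--\ref{a:width}. Let $\gamma\ge m^{10}$ and $0<\eta\le c/(\gamma^2Nm\log m)$. With probability at least $1-C/m$, simultaneously for all labels with $\|Y\|\le\sqrt N$, the iterates $\bar W_{l+1}=\bar W_l-\eta\nabla\mathcal L(\bar W_l)$ converge to a point of zero loss, and
\[
\mathcal L(\bar W_l)\le\Big(1-c\,\eta\gamma^2\frac{\delta^6m}{\log^3m}\Big)^{l}\mathcal L(\bar W_0)\qquad\text{for all }l\ge0 .
\]
\end{theorem}

With the largest allowed step size, the loss falls by a factor $\varepsilon$ in $O(\delta^{-6}N\log^4m\,\log(1/\varepsilon))$ iterations, regardless of $\gamma$. The proof, in Appendix \ref{app:gd}, follows the standard argument of \cite{chizat,os}. By \eqref{eq:stable}, no gate changes in a ball of inverse-polynomial radius around $\bar W_0$, however long the run. Theorem \ref{thm:main} and the size of $\gamma$ keep the iterates in that ball.

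\section{Related Work and Discussion}\label{sec:rel}

\paragraph{Networks with tied weights.} Infinite-width tangent kernels are computed for RNNs in \cite{alem,yang} and for DEQs in \cite{feng}. The finite-width guarantees in \cite{als,gao1,ling,gao2} allow deterministic inputs, and \cite{als} also works at the critical variance with a readout of standard size. Our results do not subsume theirs in these respects. However, those guarantees need $m\ge N$ on our inputs as well. For an argument based on the Gram matrix of the hidden states this is unavoidable, since that matrix has rank at most $m$. Smaller widths are obtained in \cite{cayci} for diagonal RNNs and targets in a kernel class, rather than arbitrary labels. The approximation of contractive RNNs by truncated runs is due to \cite{miller}.

\paragraph{Feedforward networks with few parameters.} For two-layer networks, the NTK is bounded below with a nearly minimal number of parameters in \cite{sjl,mz}. The deep case is treated by Bombari, Amani and Mondelli \cite{bam}, who write a gradient as a product of a forward and a backward vector and center both. They assume a smooth activation, Lipschitz-concentrated inputs, and widths at most proportional to the input dimension. We use the same product structure in each term of \eqref{eq:G}, and our spectral projection plays the role of their centering. High-degree and high-frequency test functions have been used for memorization in two-layer networks in \cite{daniely,bn}.

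\paragraph{Probabilistic tools.} The estimate of the off-diagonal part in Proposition \ref{p:spec} is close to Tropp's analysis of random subdictionaries \cite{tropp1}. The separation of large and small covariance eigenvalues is familiar from \cite{bllt}. The additional observation here is that pairwise bounds on probes control the loss from this separation for every example. The conditioning technique of Appendix \ref{app:short} goes back to \cite{bolt,bm} and was applied to tied weights in \cite{yang}.

\section{Concluding Remarks}\label{sec:con}

We have determined, up to logarithmic factors, the width at which the NTK of the recurrent weights of a ReLU RNN or DEQ becomes bounded away from singularity on random inputs. Two extensions remain open: deterministic separated inputs, and convergence of gradient descent at this width with a readout of standard size. We have not optimized the powers of $\delta$ and $\log m$. Since Proposition \ref{p:spec} needs only estimates on pairs of examples, it may also be useful for convolutional and attention layers.

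\appendix

\section{Proof for Part 1: From Pairs to the Spectrum}\label{app:spec}

We use the matrix Chernoff inequality \cite{tropp2}. Let $Z_i$ be independent positive semi-definite matrices of size at most $n$, with $\|Z_i\|\le R$ and $\|\sum_i\E Z_i\|\le\nu$. Then $\PP(\|\sum_iZ_i\|\ge z)\le n(e\nu/z)^{z/R}$ for $z\ge e\nu$. If independence holds only within each residue class of indices modulo $r$, we apply this to each class and obtain
\begin{equation}\label{eq:chern}
\Big\|\sum_iZ_i\Big\|\le r(e^2\nu+Rr)\quad\text{except with probability }rne^{-r}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:spec}]
\emph{Step (a): Projection.} Set $\sqrt\tau=c_0\lambda/r^3$. Let $P$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalue at most $\tau$; it is deterministic. Put $u_i=P\psi_i$ and $v_i=Pg_i$, and let $\mathsf U,\mathsf V$ be the matrices with these rows. Then
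\begin{equation}\label{eq:cov}
\sum_i\E u_iu_i^\top\preceq\tau I,\qquad\sum_i\E v_iv_i^\top\preceq\tau I .
\end{equation}
On $\mathcal E$, we have $\|(I-P)\psi_i\|^2\le\psi_i^\top\Sigma\psi_i/\tau\le\tau$. Hence, on $\mathcal E$, the matrix $M=\mathsf U\mathsf V^\top$ satisfies $M_{ii}\ge\lambda-\sqrt\tau$ and $|M_{ij}|\le2\sqrt\tau$ for $i\ne j$.

\emph{Step (b): Independent blocks.} By \eqref{eq:chern} and \eqref{eq:cov}, $\|\mathsf V\|^2\le Cr^2$. Let $I,J$ be intervals of indices at distance at least $r$, and let $\mathsf V_J$ consist of the rows of $\mathsf V$ indexed by $J$. For $i\in I$, condition on $u_i$ and apply \eqref{eq:chern} to scalars:
\[
\sum_{j\in J}\min(M_{ij}^2,4\tau)\le r(e^2\tau+4\tau r)=:R .
\]
Thus, on $\mathcal E$, the vector $w_i=\mathsf V_Ju_i$ satisfies $\|w_i\|^2\le R$. Next, condition on the subfamily indexed by $J$, and apply \eqref{eq:chern} to $Z_i=w_iw_i^\top\one\{\|w_i\|^2\le R\}$ for $i\in I$. By \eqref{eq:cov}, we can take $\nu=\tau\|\mathsf V_J\|^2$. On $\mathcal E$, and outside the exceptional events of \eqref{eq:chern}, the $I\times J$ block of $M$ therefore satisfies
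\begin{equation}\label{eq:block}
\|M_{IJ}\|^2\le r\big(e^2\tau\|\mathsf V\|^2+Rr\big)\le C\tau r^4 .
\end{equation}

\emph{Step (c): Assembling the blocks.} At level $l\ge0$, divide the indices into consecutive intervals of length $2^lr$, the last possibly shorter. Call two intervals neighbors if they are equal or adjacent. Select the pairs $(I,J)$ of the same level that are not neighbors but whose parents are. The selected blocks partition the pairs $(i,j)$ whose level-$0$ intervals are not neighbors, and each of them satisfies \eqref{eq:block}.

There are at most $r$ nonempty levels, and an interval has at most three selected partners. The remaining off-diagonal entries number at most $3r$ in each row and column. Hence the off-diagonal part of $M$ has norm at most
\[
3r\cdot C\sqrt\tau\,r^2+6r\sqrt\tau\le\lambda/4,
\]
provided that $c_0$ is small. The same argument applies to $\mathsf U\mathsf U^\top$, whose diagonal is at most $1$, and gives $\|\mathsf U\|^2\le2$. For every $z\in\R^N$, we conclude that
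\[
\Big\|\sum_jz_jg_j\Big\|\ge\|\mathsf V^\top z\|\ge\frac{\|Mz\|}{\sqrt2}\ge\frac{\lambda}{2\sqrt2}\|z\| .
\]
We used \eqref{eq:chern} at most $CNr$ times. The exceptional probability is thus at most $Cr^2n^2e^{-r}\le1/n$, provided that $C_0$ is large.
\end{proof}

\section{Estimates for Short Runs}\label{app:short}

In this appendix, strings are deterministic, have length at most $2k$, and have tokens in the unit ball. Primes refer to the run on a second string $X'$.

\subsection{Gaussian representation}

Call $v_1,v_2,\dots\in\R^m$ \emph{queries} if each $v_l$ is a function of $U$, $a$ and $Wv_1,\dots,Wv_{l-1}$. We use at most $6k<m$ queries. Apply Gram--Schmidt to obtain orthonormal vectors $o_l$ with $v_l\in\mathrm{span}(o_1,\dots,o_l)$. If $v_l$ is already in the span of the previous $o$'s, use instead the first coordinate vector outside that span. Put $\xi_l=\sqrt m\,Wo_l/\sigma$.

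Given $U,a,\xi_1,\dots,\xi_{l-1}$, the vector $o_l$ is fixed. Moreover, by induction and rotation invariance, the restriction of $W$ to the orthogonal complement of $o_1,\dots,o_{l-1}$ retains its original Gaussian law. Therefore $\xi_l\sim\mathcal N(0,I_m)$ is independent of $U,a,\xi_1,\dots,\xi_{l-1}$.

We always begin by querying the states of the one or two runs under consideration, in temporal order. The resulting $\xi_l$, which we call \emph{forward}, depend only on $(W,U)$. Let the columns of $O$ be an orthonormal basis of the span of the tokens. Let $\zeta_j$ be the $j$-th row of the matrix $[\xi_1,\xi_2,\dots,UO]$. Then $\zeta_1,\dots,\zeta_m$ are independent standard Gaussian vectors of dimension at most $10k$.

For $v$ in the span of the queries, and for every time $s$, there are random coefficient vectors $\vartheta,\theta_s$ such that, for all $j$,
\begin{align}
(Wv)_j&=\ip{\zeta_j}{\vartheta},&\|\vartheta\|^2&=\sigma^2\|v\|^2/m,\label{eq:rep1}\\
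y_{s,j}&=\ip{\zeta_j}{\theta_s},&\|\theta_s\|^2&=\sigma^2\|h_{s-1}\|^2/m+\|x_s\|^2 .\label{eq:rep2}
\end{align}
The last block of $\theta_s$ is $O^\top x_s$, so
\begin{equation}\label{eq:rep3}
\dist(\theta_s,\R\theta'_{s'})\ge\dist(x_s,\R x'_{s'}).
\end{equation}
The coefficients depend on the $\zeta_j$, so we need estimates that hold uniformly. Write $\widehat\E$ for the average over $\zeta\in\{\zeta_1,\dots,\zeta_m\}$, and set $B^2=1+2/(1-\kappa^2)$.

\begin{lemma}[Uniform estimates]\label{l:unif}
W.o.p., $\max_j\|\zeta_j\|\le C\sqrt L$ and the following hold, where $Z=\ip\zeta\theta$ and $Z'=\ip\zeta{\theta'}$.
\begin{enumerate}
\item[(a)] For all $\theta,\theta'$, we have $\widehat\E[\one\{Z>0\}Z'^2]\le(\kappa/\sigma)^2\|\theta'\|^2$.
\item[(b)] For all $\theta,\theta'$ with norms in $[\delta,B]$ and $\dist(\theta,\R\theta')\ge\delta$, we have $|\widehat\E[e^{\mathrm i\omega Z}Q(Z')]|\le C\mu$, where $Q(z)$ is any of $\phi(z)$, $\one\{z>0\}$, $\sin\omega z$ and $\cos\omega z$.
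\item[(c)] For all $\theta$ with norm in $[\delta,B]$, we have $\widehat\E[\sin(\omega\phi(Z))]\ge c/\omega$ and $-\widehat\E[\cos(\omega Z)\phi(Z)]\ge c/\omega^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\|\zeta_j\|$ is a Gaussian tail bound in dimension $O(L)$. We next compute the expectations for fixed parameters. In (a), we may assume that both vectors have unit norm. The expectation is then $1/2<(\kappa/\sigma)^2$, by the symmetry $\zeta\mapsto-\zeta$. In (b), the conditional variance of $Z$ given $Z'$ is at least $\delta^2$, so
\[
\big|\E[e^{\mathrm i\omega Z}\mid Z']\big|\le e^{-\omega^2\delta^2/2}=m^{-1/2}.
\]
In (c), put $\nu=\omega\|\theta\|\ge\sqrt L$, and let $\varrho$ be the standard Gaussian density. Repeated integration by parts gives
\[
\int_0^\infty\sin(\nu z)\varrho(z)\,dz=\frac{\varrho(0)}{\nu}+O(\nu^{-2}),\qquad
-\int_0^\infty\cos(\nu z)z\varrho(z)\,dz=\frac{\varrho(0)}{\nu^2}+O(\nu^{-3}).
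\]
The two expectations are thus at least $c/(\omega\|\theta\|)$ and $c/(\omega^2\|\theta\|)$, respectively.

Choose an $m^{-2}$-net inside each parameter set; its size is at most $\exp(CL^2)$. All the summands have sub-exponential norm at most $C$. By Bernstein's inequality and a union bound, w.o.p.\ every average at a net point is within $C\mu$ of its expectation. In the same way, at every net point,
\[
\widehat\E\,\one\{|Z|\le1/m\}+\widehat\E\,\one\{|Z'|\le1/m\}\le C/(m\delta)+C\mu\le C\mu .
\]
Moving to a nearest net point changes each $Z$ and $Z'$ by at most $1/m$. The continuous factors then contribute an error of at most $C\omega\sqrt L/m\le C\mu$. An indicator changes for at most a fraction $C\mu$ of the indices. This contributes $C\mu$ in (b) and $CL\mu=o(1)$ in (a). Since $\mu\omega^2$ is small, all three claims follow.
\end{proof}

\subsection{Stability and distance from the kink}

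\begin{lemma}[Stability]\label{l:stab}
W.o.p., $\|W\|\le C$, $\|a\|\le2$ and, for all times $s\le t$,
\[
\|h_t\|\le C\sqrt m,\qquad\|\theta_t\|\le B,\qquad\|\Pi_{s,t}\|\le\sqrt m\,\kappa^{t-s},\qquad\|b_{s,t}\|\le C\sqrt L\,\kappa^{t-s}.
\]
If two strings end with the same $k$ tokens, then w.o.p.\ their final states differ by at most $C\kappa^k\sqrt m$. Finally, if $u$ is any given function of $U$, $a$ and the runs, then w.o.p.\ $\|\Pi_{s,t}u\|\le\kappa^{t-s}\|u\|$.
\end{lemma}

\begin{proof}
The bounds on $W$ and $a$ are standard. Lemma \ref{l:unif}(a), with $\theta=\theta'=\theta_t$, gives $\|h_t\|^2/m\le\kappa^2\|h_{t-1}\|^2/m+1$. Hence $\|h_t\|^2\le m/(1-\kappa^2)$ and $\|\theta_t\|\le B$.

For the last claim, append the queries $u,\Pi_{s,s+1}u,\dots,\Pi_{s,t-1}u$. By \eqref{eq:rep1} and Lemma \ref{l:unif}(a), $\|D_lWv\|\le\kappa\|v\|$ for every query $v$ and every time $l$, and the claim follows. Taking $u=e_j$ for each $j$ shows that all the columns of $\Pi_{s,t}$ have norm at most $\kappa^{t-s}$. This bounds $\|\Pi_{s,t}\|$. Since $a$ is independent of $\Pi_{s,t}$, w.o.p.\ each coordinate of $\Pi_{s,t}^\top a$ is at most $C\kappa^{t-s}\sqrt{L/m}$ in modulus. This bounds $\|b_{s,t}\|$.

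To compare two runs, note that, for real $z,z'$,
\begin{equation}\label{eq:seg}
(\phi(z)-\phi(z'))^2\le(z-z')^2\int_0^1\one\{wz+(1-w)z'>0\}\,dw .
\end{equation}
If the runs are in states $h,h'$ and read the same token, their pre-activations differ by $W(h-h')$. By \eqref{eq:seg} and Lemma \ref{l:unif}(a), their next states differ by at most $\kappa\|h-h'\|$. We iterate this $k$ times.
\end{proof}

\begin{lemma}[Distance from the kink]\label{l:margin}
If $\|x_t\|\ge\delta$, then $\PP(|y_{t,j}|\le m^{-5})\le Cm^{-4}$ for each $j$.
\end{lemma}

\begin{proof}
Let $\hat x=x_t/\|x_t\|$ and $\mathcal R=\{l/(m^4L):l=1,\dots,m^4\}$. For $\rho\in\mathcal R$, let $y^\rho,h^\rho$ denote the run with $U$ replaced by $U+\rho e_j\hat x^\top$.

Fix $\rho\ne\rho'$, query the states of both runs, and write $\Delta$ for differences between them. The representation \eqref{eq:rep2} holds in all coordinates other than $j$. By \eqref{eq:rep1}, \eqref{eq:seg} and Lemma \ref{l:unif}, w.o.p.
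\[
\|\Delta h_s\|\le\kappa\|\Delta h_{s-1}\|+|\Delta y_{s,j}|,\qquad
|\Delta y_{s,j}-(\rho-\rho')\ip{\hat x}{x_s}|\le C\mu\|\Delta h_{s-1}\| .
\]
It follows that $\|\Delta h_s\|\le C|\rho-\rho'|$ for all $s$, and hence
\[
|\Delta y_{t,j}|\ge(\delta-C\mu)|\rho-\rho'|>2m^{-5}.
\]
By a union bound over pairs, w.o.p.\ at most one $\rho\in\mathcal R$ satisfies $|y^\rho_{t,j}|\le m^{-5}$. The probabilities of these $m^4$ events therefore sum to at most $2$, so one of them is at most $2m^{-4}$.

For that $\rho$, the law of the shifted matrix has density $\exp(\rho Z-\rho^2/2)$ with respect to the law of $U$, where $Z=e_j^\top U\hat x$. Since $\rho\le1/L$, this density is at least $e^{-2}$ when $|Z|\le L$. Thus $\PP(|y_{t,j}|\le m^{-5})\le2e^2m^{-4}+\PP(|Z|>L)\le Cm^{-4}$.
\end{proof}

\section{Proof for Part 2: The Probes}\label{app:probe}

\begin{proof}[Proof of Proposition \ref{p:probe}]
The norm bounds follow from Lemma \ref{l:stab}, as $\|p\|\le\|a\|\le2$ and $\|q\|\le1$. Let $t,t'$ be the lengths of $X,X'$. By \eqref{eq:G} and \eqref{eq:probe},
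\begin{equation}\label{eq:factor}
\frac{\ip{\Psi(X)}{G(X')}}{\sqrt m}=\sum_{s=2}^{t'}\ip p{b'_{s,t'}}\frac{\ip q{h'_{s-1}}}{\sqrt m},\qquad
\ip{\Psi(X)}{\Psi(X')}=\ip p{p'}\ip q{q'} .
\end{equation}
In each product, the second factor is at most $C$ in modulus.

\emph{Step (a): Terms that pass through $W$.} We claim that, for any two strings (possibly equal), w.o.p.
\begin{equation}\label{eq:old}
|\ip p{b'_{s,t'}}|\le C\mu\,\kappa^{t'-s}\qquad\text{for }s<t'.
\end{equation}
Put $u=D'_sp$ and $v=\Pi'_{s,t'-1}u$. After the states, query $u,\Pi'_{s,s+1}u,\dots,v$. By Lemma \ref{l:stab}, $\|v\|\le2\kappa^{t'-1-s}$. Moreover,
\[
\ip p{b'_{s,t'}}=\ip{D'_{t'}a}{Wv}=\frac{\sigma}{\sqrt m}\sum_l\ip v{o_l}\ip{D'_{t'}a}{\xi_l}.
\]
If $\xi_l$ is forward, then $a$ is independent of $(D'_{t'},\xi_l)$. In this case $\ip{D'_{t'}a}{\xi_l}$ is conditionally a centered Gaussian with variance at most $\|\xi_l\|^2/m$. Otherwise, $\xi_l$ is independent of $D'_{t'}a$, and the same holds with variance at most $\|a\|^2$. In both cases, $|\ip{D'_{t'}a}{\xi_l}|\le C\sqrt L$ w.o.p. The Cauchy--Schwarz inequality over the $O(L)$ indices $l$ gives \eqref{eq:old}.

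\emph{Step (b): The remaining factors.} The readout is independent of the runs. By Bernstein's inequality, for any given $w\in[-1,1]^m$ determined by the runs, w.o.p.
\begin{equation}\label{eq:a2}
\Big|\sum_ja_j^2w_j-\frac1m\sum_jw_j\Big|\le C\mu .
\end{equation}
Together with \eqref{eq:rep2} and Lemma \ref{l:unif}(c), this gives
\[
\ip p{b_{t,t}}=\sum_ja_j^2\sin(\omega\phi(y_{t,j}))\ge\frac c\omega,\qquad
\frac{\ip q{h_{t-1}}}{\sqrt m}=-\frac1m\sum_j\cos(\omega y_{t-1,j})\phi(y_{t-1,j})\ge\frac c{\omega^2}.
\]
Take $X'=X$ in \eqref{eq:factor}. The term $s=t$ is at least $c\omega^{-3}$, and the other terms total at most $C\mu$ by \eqref{eq:old}. Since $\mu\omega^3$ is small, this proves (i).

If $x_t$ is apart from $x'_{t'}$, then \eqref{eq:rep3}, \eqref{eq:a2} and Lemma \ref{l:unif}(b) give $|\ip p{b'_{t',t'}}|+|\ip p{p'}|\le C\mu$. So \eqref{eq:old} also holds for $s=t'$, and summing in \eqref{eq:factor} proves (ii).

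Under the hypothesis of (iii), Lemma \ref{l:unif}(b) also bounds $|\ip q{q'}|$ and every $|\ip q{h'_{s-1}}|/\sqrt m$ by $C\mu$. Each term in \eqref{eq:factor} thus gains a second factor $\mu$, which proves (iii).
\end{proof}

\section{Proof for Part 3: Forgetting}\label{app:forget}

We start with a deterministic lemma, which also applies to networks of width $2m$.

\begin{lemma}[Frozen gates]\label{l:frozen}
Suppose that $\|W\|,\|a\|\le C$ and that a finite or infinite run satisfies \eqref{eq:stable}. Let $W'=W+E$, with $\|E\|_F\le m^{-7}$. Then the run at $W'$ has the same gates and no vanishing pre-activation. For every $t$, the gradients of $a^\top h_t$ at $W$ and at $W'$ differ by at most $Cm^{-11/2}$ in Frobenius norm.

If the tokens and the gates are eventually constant, then $\lim_ta^\top h_t$ exists for all such $W'$ and is smooth in $W'$. Its gradient is the limit of the gradients.
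\end{lemma}

\begin{proof}
Equip sequences of vectors with the norm $\sup_t\|v_t\|$, and let matrices act termwise. By \eqref{eq:stable}, the operator $(\mathcal Tv)_t=\sum_{s=1}^t\Pi_{s,t}D_sv_{s-1}$ has norm at most $S=C\sqrt m$.

Using the original gates, define $h'_0=0$ and $h'_t=D_t(W'h'_{t-1}+Ux_t)$. Then $h'-h=\mathcal TEh'$, that is, $h'=(I-\mathcal TE)^{-1}h$. Hence $\|h'_t-h_t\|\le CS\sqrt m\|E\|\le Cm^{-6}$. The pre-activations move by at most $Cm^{-6}<\frac12m^{-5}$, so $h'$ is the true run at $W'$.

The derivative of $h'$ in a direction $V$ is $(I-\mathcal TE)^{-1}\mathcal TV(I-\mathcal TE)^{-1}h$. This differs from its value at $E=0$ by at most $CS^2\sqrt m\,\|E\|\|V\|\le Cm^{-11/2}\|V\|$, which gives the bound on the gradients.

Now suppose that eventually $x_t=x$ and $D_t=D$. By \eqref{eq:stable}, $\sum_{l\ge0}\|(DW)^l\|\le S$. Expanding in powers of $E$ gives
\[
\sum_{l\ge0}\|(DW')^l\|\le\sum_{l\ge0}S^{l+1}\|E\|^l\le2S .
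\]
Therefore $h'_t\to h'_\infty=(I-DW')^{-1}DUx$. The sum \eqref{eq:G} converges to $D(I-W'^\top D)^{-1}a\,(h'_\infty)^\top$, which is the gradient of $a^\top h'_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:forget}]
The data contain at most $2N$ tokens. By Assumption \ref{a:data} with $v=0$, all have norm at least $\delta$, except with probability $2Nm^{-5}$. Condition on such data. In either model, the runs contain at most $4Nk$ distinct contiguous substrings of length at most $2k$. Apply Lemma \ref{l:stab} to each of them, paired with its suffix of length $k$ if it has one. Apply Lemma \ref{l:margin} to every coordinate of its final pre-activation. The total failure probability is at most $CNk\,m^{-3}\le C/m$. The rest of the argument is deterministic.

Fix a run. Let $\hat h_t$ be the final state obtained from only the last $k$ tokens up to time $t$, or from all of them if $t\le k$. We show by induction that
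\begin{equation}\label{eq:shadow}
\|h_t-\hat h_t\|\le m^{-7}.
\end{equation}
This is trivial for $t\le k$. For $t>k$, use tildes for the run on the last $\min(t,2k)$ tokens up to time $t$, keeping the original time indices. Then $\tilde h_{t-k}=\hat h_{t-k}$. If the two runs have the same gates at times $t-k+1,\dots,s$, then
\[
\|h_s-\tilde h_s\|=\|\tilde\Pi_{t-k,s}(h_{t-k}-\hat h_{t-k})\|\le\kappa^{s-t+k}m^{-13/2}.
\]
For $s<t$, this implies $\|y_{s+1}-\tilde y_{s+1}\|\le Cm^{-13/2}<\frac12m^{-5}$. Every coordinate of $\tilde y_{s+1}$ exceeds $m^{-5}$ in modulus, so the gates also agree at time $s+1$. Starting from $s=t-k$, we find that they agree up to time $t$. Hence
\[
\|h_t-\hat h_t\|\le\|h_t-\tilde h_t\|+\|\tilde h_t-\hat h_t\|\le\kappa^km^{-13/2}+C\kappa^k\sqrt m\le m^{-7}.
\]
This proves \eqref{eq:shadow} and the first two bounds in \eqref{eq:stable}.

Since the gates agree, $\|\Pi_{s,t}\|\le\sqrt m\,\kappa^{t-s}$ whenever $t-s\le k$. In particular, each product of $k$ consecutive factors has norm at most $m^{-23/2}$. Cutting longer products into such pieces gives
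\[
\sum_{s\le t}\|\Pi_{s,t}\|\le C\sqrt m,\qquad\sum_{s\le t-k}\|\Pi_{s,t}\|\le Cm^{-11}.
\]
Now compare \eqref{eq:G} for the two runs. The terms with $s>t-k$ have the same vectors $b_{s,t}$, and their states differ by at most $m^{-13/2}$. The older terms total at most $Cm^{-21/2}$ in each run. The gradients therefore differ by at most $C\sqrt L\,m^{-13/2}\le m^{-6}$.

In the equilibrium model, the last $2k$ tokens are the same at all times $t\ge2k$, so $D_t$ is constant from then on. Lemma \ref{l:frozen} gives differentiability in both models and lets us pass to the limit in the equilibrium model.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Set $g(X)=G(X)/(C\sqrt{mL})$ and $\psi(X)=\Psi(X)/2$, with $C$ as in Proposition \ref{p:probe}(i). View these as vectors in $\R^{m^2}$, and replace either by zero if its norm exceeds $1$. Let $g_i=g(X_i)$ and $\psi_i=\psi(X_i)$.

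Order the examples by sequence and then by time. Examples whose indices differ by at least $2k$ have windows with disjoint sets of tokens. Hence, \emph{conditionally on the weights}, Proposition \ref{p:spec} applies with
\[
n=m^2,\qquad r=\lceil CL\rceil\ge2k,\qquad\lambda=c\,\omega^{-3}L^{-1/2}=c\,\delta^3L^{-2}.
\]
Here $\Sigma$ is a function of the weights. We verify that \eqref{eq:cond} holds with probability at least $1-C/m$ over the weights and the data jointly.

By Assumption \ref{a:data}, except with probability $CN^2m^{-5}\le C/m$, all tokens have norm at least $\delta$ and the last tokens of distinct examples are apart. Condition on such data and apply Proposition \ref{p:probe}(i)--(ii) to all pairs of windows. W.o.p., no vector is replaced by zero and the first condition in \eqref{eq:cond} holds. The left-hand side of the second condition is at most $C\mu$. This is below $c_0\lambda/r^3$, because $m\ge C_*\delta^{-6}L^{12}$.

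For the third condition, let $X'_1,\dots,X'_N$ be the windows of an independent copy of the data. Write $\E'$ and $\PP'$ for integration over that copy. Then
\[
\psi_i^\top\Sigma\psi_i=\sum_{j=1}^N\E'\big[\ip{\psi_i}{g(X'_j)}^2+\ip{\psi_i}{\psi(X'_j)}^2\big].
\]
The bracket is always at most $2$. By Assumption \ref{a:data} and Proposition \ref{p:probe}(iii), it is at most $C\mu^4$ outside an event $\mathcal B_{ij}$ of joint probability at most $Ckm^{-5}$. Markov's inequality gives
\[
\PP\Big(\sum_j\PP'(\mathcal B_{ij})>N\mu^4\Big)\le\frac{Ckm^{-5}}{\mu^4}\le Cm^{-3}.
\]
After a union bound over $i$, with probability at least $1-C/m$,
\[
\max_i\psi_i^\top\Sigma\psi_i\le CN\mu^4=\frac{CNL^4}{m^2}\le\frac{C\delta^{12}}{C_*^2L^{20}}\le\Big(\frac{c_0\lambda}{r^3}\Big)^4,
\]
where we used \eqref{eq:width} with $C_*$ large.

Proposition \ref{p:spec} now shows that the matrix with rows $G(X_i)$ has smallest singular value at least $c\lambda\sqrt{mL}=c\,\delta^3\sqrt m\,L^{-3/2}$, which exceeds $1$. By Proposition \ref{p:forget}, this matrix differs from the Jacobian with rows $\nabla_Wf_i$ by at most $\sqrt N\,m^{-6}\le m^{-5}$ in operator norm. This proves the lower bound in \eqref{eq:main}. The upper bound follows from $\lambda_{\min}(K)\le K_{11}\le CmL$.\qed

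\section{Proofs of Theorem \ref{thm:gd} and Corollary \ref{cor:mem}}\label{app:gd}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
We work on the events of Appendix \ref{app:main} and Proposition \ref{p:forget}, which do not involve $Y$. Write $\bar f=\gamma F$, let $J(\bar W)$ be the Jacobian of $F$, and put $J_0=J(\bar W_0)$.

At $\bar W_0$, each run consists of two copies of the original one. Thus $F(\bar W_0)=0$, and \eqref{eq:stable} holds with adjusted constants. The four blocks of $\nabla F_i(\bar W_0)$ equal $\pm\nabla_Wf_i$. Therefore
\[
J_0J_0^\top=4K\succeq\alpha^2I,\qquad\text{where }\alpha^2:=c\,\delta^6m/L^3\ge1 .
\]
Let $\mathcal D$ be the Frobenius ball of radius $m^{-7}$ around $\bar W_0$. By Lemma \ref{l:frozen}, $F$ is smooth on $\mathcal D$. On this ball,
\[
\|J(\bar W)-J_0\|\le C\sqrt N\,m^{-11/2}=:\varepsilon,\qquad\|J(\bar W)\|\le C\sqrt{NmL}=:\beta .
\]
Since $N\le m^2$, we have $2\beta\varepsilon\le\alpha^2/2$. The bound on the step size gives $\eta\gamma^2\beta^2\le1$.

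Let $r_l=\gamma F(\bar W_l)-Y$ and $\chi=1-\eta\gamma^2\alpha^2/2$. We prove by induction that $\bar W_l\in\mathcal D$ and $\|r_l\|\le\chi^l\|Y\|$. If this holds up to step $l$, then
\[
\sum_{i\le l}\|\bar W_{i+1}-\bar W_i\|_F\le\eta\gamma\beta\sum_{i\le l}\|r_i\|\le\frac{2\beta\sqrt N}{\gamma\alpha^2}\le m^{-7},
\]
because $\gamma\ge m^{10}$. Hence $\bar W_{l+1}\in\mathcal D$. Let $\bar J$ be the average of $J$ on the segment from $\bar W_l$ to $\bar W_{l+1}$. Then
\[
r_{l+1}=\big(I-\eta\gamma^2\bar JJ(\bar W_l)^\top\big)r_l,\qquad\|\bar JJ(\bar W_l)^\top-J_0J_0^\top\|\le2\beta\varepsilon\le\alpha^2/2 .
\]
As $\|I-\eta\gamma^2J_0J_0^\top\|\le1-\eta\gamma^2\alpha^2$, we obtain $\|r_{l+1}\|\le\chi\|r_l\|$. This completes the induction and gives the stated rate. The path has finite length, so the iterates converge in $\mathcal D$, and by continuity their limit has zero loss.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mem}]
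By Fubini's theorem, with probability at least $1-C/m$ over the data there exist weights for which the conclusion of Theorem \ref{thm:gd} holds. For such data, every $Y$ with $\|Y\|\le\sqrt N$ is interpolated by a network of width $2m$. Rescaling the readout gives every $Y\in\R^N$.
\end{proof}

\end{document}
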